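# Loopy Belief Propagation Orders in Weak Gaussian Random Fields on the Square Lattice, but the Bethe Minimum Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quenched averages of loopy belief propagation (LBP) are commonly identified with those of the minimum of the Bethe free energy. We prove that the two have different phase diagrams for the ferromagnetic Ising model on the square lattice with independent Gaussian fields. LBP is started from fully polarized messages. For every coupling with $\tanh J>1/3$ and sufficiently weak disorder, it converges to an ordered state in which the plus phase percolates. This state survives a small opposing uniform field, under which the global Bethe minimizer is negative at nearly every site. For centered fields of any positive variance, the LBP magnetization is positive exactly when $\varepsilon=3\tanh J-1>0$, and it vanishes as $\exp[-\Theta(\varepsilon^{-1}\ln\varepsilon^{-1})]$ when $\varepsilon\downarrow0$. The global minimizer has no spontaneous magnetization at any coupling or positive variance. Consequently, for centered fields, LBP from this start attains the quenched Bethe free energy if and only if $\tanh J\le1/3$.

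## I. Introduction

The fixed points of loopy belief propagation (LBP) are the stationary points of the variational Bethe free energy [1]. On two-dimensional grids with random fields, which arise in Bayesian image restoration, one wants to know how LBP behaves on average over the fields.

Yasuda, Kataoka and Tanaka [2] approximated the quenched average of the minimal Bethe free energy by a replica cluster variation method and tested it against LBP. For Ising spins on the square lattice with fields of unit variance, the replica magnetization jumped near $J=0.88$, whereas the LBP magnetization grew continuously. Domínguez, Lage-Castellanos and Mulet [3] also found long-range order in the Bethe approximation of this model, and had difficulty locating a critical line in single instances.

The model itself does not order [4,5], and its boundary influence decays exponentially [6,7]. Minimizers of a two-dimensional double-well functional in a random field are likewise unique [8]. These results concern equilibrium states and do not determine the fixed point selected by an iteration. When all fields have one sign, LBP from a polarized start finds the Bethe optimum [9]. With both signs, many fixed points have been observed on random graphs [10]. Pinning has been proved for interfaces modeled as graphs of functions, including some media of mean zero [11]. Here the interfaces are diffuse, the disorder is weak, and the unbounded fields create reversed regions of every size.

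In this paper, we treat LBP and the Bethe minimum separately, for Ising spins and Gaussian fields. The main result, Theorem 1, is that polarized LBP remains ordered when $\tanh J>1/3$ and the standard deviation $\sigma$ of the fields is small. The proof compares two lengths. Plus droplets that LBP can never erase occur at a spacing of at most $\exp(C\sigma^{-1}\ln^2\sigma)$. The fields cannot pay for domain walls below the length $\exp(c\sigma^{-4/3})$. Since the first length is much smaller than the second, a reversed domain would need more walls around the droplets than it can afford. The second length comes from the bound of Leighton and Shor [12] and of Ding and Wirth [13]. We apply it to nonlinear energy differences, in the spirit of [14].

Section II collects the properties of the Bethe free energy that we need. Section III contains Theorem 1, the onset of the LBP magnetization, and the absence of order in the global minimum. Section IV applies these results to the accuracy of LBP, and Section V gives concluding remarks. The longer estimates are derived in the appendices.

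## II. Loopy Belief Propagation on the Square Lattice

### A. Model Definition

We consider spins $S_i=\pm1$ on $\mathbb Z^2$ with formal weight
$$\exp\Big(J\sum_{\{i,j\}}S_iS_j+\sum_ih_iS_i\Big),\qquad J>0,\quad \theta:=\tanh J,$$
where $\{i,j\}$ runs over nearest-neighbor edges. The fields are independent $\mathcal N(H,\sigma^2)$ variables with $\sigma>0$, and $\mathbb E,\mathbb P$ refer to them. We write $|i|$ for the maximum norm, $\Lambda_r(i)=\{j:|j-i|\le r\}$, $\Lambda_r=\Lambda_r(0)$, and $\partial A$ for the edge boundary of $A$. Positive constants $c,C$ may change from line to line.

### B. Bethe Free Energy

We parametrize the one-vertex beliefs by their means $m_i\in[-1,1]$. Let $U(a)$ be the negative entropy of a spin of mean $a$. Let $g(a,b)$ be the minimum, over pair beliefs with means $a,b$, of $-J\langle SS'\rangle$ plus the mutual information. After the pair beliefs are eliminated, the Bethe free energy is
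$$F(m)=\sum_{\{i,j\}}W(m_i,m_j)-\sum_ih_im_i,\qquad W(a,b):=g(a,b)+\frac{U(a)+U(b)}4. \tag{1}$$
On $\mathbb Z^2$ we use only differences of $F$ between configurations that differ at finitely many sites. The share of site $i$ is $\omega_i(m):=\frac12\sum_{j\sim i}W(m_i,m_j)-h_im_i$.

The function $g$ is continuous on $[-1,1]^2$, smooth in the interior, and satisfies $g(a,b)=g(b,a)=g(-a,-b)$. Put $f(x)=\operatorname{artanh}(\theta\tanh x)$. The optimal pair belief is proportional to $e^{JSS'+xS+yS'}$, where
$$\operatorname{artanh}a=x+f(y),\qquad \operatorname{artanh}b=y+f(x),\qquad \partial_1g(a,b)=-f(y). \tag{2}$$
Thus $g$ is $J$-Lipschitz in each variable.

The Hessian of $g(a,b)+U(a)+U(b)$ is the inverse covariance matrix of $(S,S')$, and these spins are positively correlated. Hence $\partial_1^2g\ge0$ and $\partial_1\partial_2g<0$. In particular, $F$ is strictly convex in each coordinate and is submodular, as shown in [15].

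For two configurations $m,p$ and a finite set $\Lambda$, let $\zeta=(p-m)_+\mathbf 1_\Lambda$. Then
$$[F(m+\zeta)-F(m)]+[F(p-\zeta)-F(p)]\le2J\sum_{i\in\Lambda,\ j\notin\Lambda,\ i\sim j}\zeta_i. \tag{3}$$
Indeed, the one-site terms cancel, edges inside $\Lambda$ contribute at most zero by submodularity, and the Lipschitz bound applies on $\partial\Lambda$.

### C. Loopy Belief Propagation

The messages are updated by
$$u^{t+1}_{i\to j}=f\Big(h_i+\sum_{k\sim i,\ k\ne j}u^t_{k\to i}\Big),\qquad m_i^t=\tanh\Big(h_i+\sum_{k\sim i}u^t_{k\to i}\Big). \tag{4}$$
The update is monotone. From $u^0\equiv J$ it decreases to the largest fixed point $u^+$, and from $u^0\equiv-J$ it increases to the smallest one, $u^-$ [9,10]. We denote the magnetizations of $u^+$ by $m^{\rm L}$ and put
$$M(J,\sigma):=\mathbb E\,m_0^{\rm L}\quad\text{at }H=0.$$

By equation (2), the substitution $u_{j\to i}=-\partial_1g(m_i,m_j)$ identifies fixed points with solutions of
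$$G_i(m):=\operatorname{artanh}m_i+\sum_{j\sim i}\partial_1g(m_i,m_j)=h_i. \tag{5}$$
Hence $m^{\rm L}$ is the largest solution. The function $G_i$ increases in $m_i$, from $-\infty$ to $\infty$, and decreases in each neighboring variable. We call $m$ a *subsolution* if $G_i(m)\le h_i$ for all $i$.

**Lemma 1.** *Every subsolution is at most $m^{\rm L}$. If $m\ge m^{\rm L}$ differs from $m^{\rm L}$ at finitely many sites, then $F(m)\ge F(m^{\rm L})$.*

*Proof.* Solving equation (5) for each $m_i$ with its neighbors held fixed defines a continuous monotone map. Its iterates from a subsolution increase to a solution, which proves the first claim.

For the second, minimize $F$ over configurations $m\ge m^{\rm L}$ that agree with $m^{\rm L}$ outside a given finite set. Where the minimizer exceeds $m^{\rm L}$, it satisfies (5). At every other site, $G_i(m)\le G_i(m^{\rm L})=h_i$. It is therefore a subsolution and equals $m^{\rm L}$. ∎

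## III. Quenched Behavior of LBP and of the Bethe Minimum

### A. Order of LBP in Weak Fields

For $\theta>1/3$, let $x_*$ be the positive solution of $x=3f(x)$. The Bethe magnetization without fields is $m_*=\tanh(4f(x_*))$.

**Theorem 1.** *Fix $J$ with $\tanh J>1/3$. There are $c,C,\sigma_0>0$, depending only on $J$, such that for $\sigma\le\sigma_0$ and $H\ge-\exp(-C\sigma^{-1}\ln^2\sigma)$,*
$$\mathbb P(m_0^{\rm L}<m_*/2)\le e^{-c/\sigma^2}. \tag{6}$$
*Almost surely, the set $\{i:m^{\rm L}_i\ge m_*/2\}$ has an infinite connected component, and all components of its complement are finite. Moreover, $M(J,\sigma)\to m_*$ as $\sigma\to0$.*

At $H=0$ the order of the exponent in (6) is sharp, because $h_0<-4J$ forces $m_0^{\rm L}<0$.

#### 1. Pure phases

Strict submodularity gives $2W(a,b)>W(a,a)+W(b,b)$ for $a\ne b$. By equation (2), $\frac{d}{da}W(a,a)=\frac12(x-3f(x))$, where $\operatorname{artanh}a=x+f(x)$. Since $f$ is strictly concave on $(0,\infty)$, the only minimizers of $W$ are $\pm(m_*,m_*)$, and $\partial_1^2W>|\partial_1\partial_2W|$ there.

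Fix a small $\rho\in(0,m_*/2)$ and $\kappa>0$ such that $m_*+\rho<1$ and
$$\partial_1^2W-|\partial_1\partial_2W|\ge\kappa\quad\text{on }I\times I,\qquad I:=[m_*-\rho,m_*+\rho].$$
Let $I'=[m_*-\rho/2,m_*+\rho/2]$. We call an edge of a configuration *plus* if both values lie in $I$, *minus* if both lie in $-I$, and *bad* otherwise. By compactness, bad edges satisfy $W\ge\min W+3c_0$ for some $c_0>0$. Finally, fix a sufficiently small $\eta\in(0,\kappa\rho]$. None of these constants depends on $\sigma$.

**Lemma 2.** *(a) There is $\lambda\in(0,1)$ with the following property. Suppose that, at $i$ and its neighbors, the values of $m$ and $m'$ all lie in $I$, or all lie in $-I$. If $G_i(m)\le G_i(m')$, then*
$$(m_i-m_i')_+\le\lambda\max_{j\sim i}(m_j-m_j')_+.$$

*(b) Let $V$ be finite, and suppose that on each edge meeting $V$ the two values of $m^\circ$ both lie in $I'$ or both lie in $-I'$. For $\|k\|_\infty\le2\eta$, there is a unique $m$ within $\rho/2$ of $m^\circ$ such that $m=m^\circ$ off $V$ and $G_i(m)=G_i(m^\circ)+k_i$ on $V$. It satisfies $\|m-m^\circ\|_\infty\le\|k\|_\infty/(4\kappa)$, and $k\mapsto m$ is $1/(4\kappa)$-Lipschitz in $\ell^2$.*

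*Proof.* Integrating along the segment from $m'$ to $m$ gives
$$G_i(m)-G_i(m')=\alpha(m_i-m_i')-\sum_{j\sim i}\beta_j(m_j-m_j'),$$
with $\beta_j\ge0$ and $4\kappa+\sum_j\beta_j\le\alpha\le C$. This proves (a).

It also shows that $m^\circ\mp\frac{\|k\|_\infty}{4\kappa}\mathbf 1_V$ are a subsolution and a supersolution of the equations in (b). Monotone iteration gives a solution between them. The Hessian of $F$ in the variables of $V$ is at least $4\kappa$ within distance $\rho/2$ of $m^\circ$, which gives uniqueness and the Lipschitz bound. ∎

#### 2. Cost of domain walls

Let $H=0$, and let $\hat h$ be $h$ truncated to $[-\eta,\eta]$. Apply Lemma 2(b) with $V=\Lambda_L$, $m^\circ\equiv\pm m_*$ and $k=\hat h$, and call the resulting configurations $p^\pm$. Let $N(w)$ be the number of bad edges of $w$.

**Lemma 3.** *There is $c_1>0$ such that, for small $\sigma$ and $3\le L\le\exp(c_1\sigma^{-4/3})$, the following holds with probability at least $1-e^{-c/\sigma^2}$. We have $h=\hat h$ on $\Lambda_L$, and, for either sign, every $w$ equal to $p^\pm$ outside $\Lambda_L$ satisfies*
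$$F(w)-F(p^\pm)\ge c_0N(w). \tag{7}$$

The proof is in Appendix A.

#### 3. Permanent droplets

**Lemma 4.** *Let $H=0$ and let $\sigma$ be small. There are $R\le C/\sigma$ and an event, determined by the fields in $\Lambda_R$, of probability at least*
$$q:=\exp(-C\sigma^{-1}\ln^2\sigma), \tag{8}$$
*on which $m^{\rm L}_i>0$ for some $i\in\Lambda_R$, whatever the other fields are.*

The droplet is constructed in Appendix B. Atypical fields are required only near its wall. This is why the exponent in (8) is nearly $\sigma^{-1}$, whereas a single strong field would cost $\sigma^{-2}$.

#### 4. Proof of Theorem 1

First let $H=0$. Put $\ell=(2R+1)\lceil1/q\rceil$ and $L=\ell^3$. Since $\ln L=O(\sigma^{-1}\ln^2\sigma)=o(\sigma^{-4/3})$, Lemma 3 applies.

For each $i\in\Lambda_L$, the set $\Lambda_\ell(i)\cap\Lambda_L$ contains at least $q^{-2}$ disjoint translates of $\Lambda_R$. With probability at least $1-e^{-1/q}$, one of them carries a droplet. Let $\mathcal E$ be the event that this happens for every $i\in\Lambda_L$ and that the conclusion of Lemma 3 holds. It depends only on the fields in $\Lambda_L$, and $\mathbb P(\mathcal E^c)\le e^{-c/\sigma^2}$. We claim that
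$$m_i^{\rm L}\ge m_*-\rho\qquad\text{for all }|i|\le L/2,\text{ on }\mathcal E. \tag{9}$$

Write $m=m^{\rm L}$, $p=p^+$, $w=\min(m,p)$ and $\zeta=p-w$. Let $Y$ be the set of sites in $\Lambda_{L-2}$ that touch a bad edge of $w$.

*The deficit bounds the walls.* Apply (3) with $\Lambda=\Lambda_r$, $1\le r<L$. The first bracket is nonnegative by Lemma 1, and (7) applies to the second. Hence
$$\frac{c_0}2\,|Y\cap\Lambda_{r-1}|\le4J\sum_{|i|=r}\zeta_i. \tag{10}$$

*The walls bound the deficit.* For $i\in\Lambda_{L-1}$, let $d(i)$ be its distance from $Y\cup\{j:|j|=L-1\}$. Suppose that $d(i)>\ell$. The edges meeting $\Lambda_{d(i)-1}(i)$ are then all plus or all minus for $w$. This box contains a droplet, and so a site with $w>0$. Therefore they are all plus.

At a site $j$ of this box with $\zeta_j>0$, we have $w_j=m_j$ and $w\le m$, so $G_j(w)\ge G_j(m)=h_j=G_j(p)$. Lemma 2(a) gives $\zeta_j\le\lambda\max_{k\sim j}\zeta_k$. Iterating, and using $\zeta\le2$ when $d(i)\le\ell$, we obtain
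$$\zeta_i\le2\lambda^{(d(i)-\ell)_+}\qquad(i\in\Lambda_{L-1}). \tag{11}$$

*Combining the two bounds.* Let $s\ge\ell$, $z=e^{-1/s}$ and $Z=\sum_{j\in Y}z^{|j|}$. For large $\ell$,
$$\sum_iz^{|i|}\lambda^{(|i-j|-\ell)_+}\le C\ell^2z^{|j|}.$$
Multiply (10) by $z^r$, sum over $r$, and insert (11). Since $1/(1-z)\ge s$, the result is
$$s\big(zZ-|\Lambda_L|z^L\big)\le C\ell^2\big(Z+8Lz^{L-1}\big).$$
Take $s=C'\ell^2$ with $C'$ large. Then $Z\le CL^2z^L$, which is less than $z^{L/2}$ because $L/s=\ell/C'$. Thus $Y$ has no site with $|j|\le L/2$. The edges meeting this region are all of one type, and a droplet shows that they are plus. This proves (9).

Now take $H=-\sigma/L$. The likelihood ratio between the laws of the fields in $\Lambda_L$ with means $H$ and $0$ has second moment $\exp(|\Lambda_L|H^2/\sigma^2)\le e^9$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E^c)\le e^{-c/\sigma^2}$ remains true with a smaller $c$. Since (9) is a deterministic consequence of $\mathcal E$, we obtain (6).

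The translates of $\mathcal E$ by $\lfloor L/2\rfloor\mathbb Z^2$ have a bounded range of dependence and probability close to one. The usual path and circuit counting gives the two percolation statements. Larger $H$ follow because $m^{\rm L}$ increases with the fields.

Finally, $\rho$ can be arbitrarily small, so $\liminf_{\sigma\to0}M\ge m_*$. Conversely, $m^{\rm L}_0\le m^t_0$ for every $t$. As $\sigma\to0$, $\mathbb Em_0^t$ tends to the iterate without fields, and these iterates decrease to $m_*$. ∎

### B. Onset of the LBP Magnetization

The coupling at which $M$ becomes positive does not depend on the strength of the disorder.

**Theorem 2.** *Let $H=0$, $\sigma>0$ and $\varepsilon=3\tanh J-1$. If $\varepsilon\le0$, LBP has almost surely a unique fixed point and $M=0$. If $\varepsilon>0$, then $M>0$. There are $c,C,\varepsilon_0>0$, depending on $\sigma$, such that for $0<\varepsilon\le\varepsilon_0$,*
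$$\exp\Big(-\frac C\varepsilon\ln\frac1\varepsilon\Big)\le M(J,\sigma)\le\exp\Big(-\frac c\varepsilon\ln\frac1\varepsilon\Big). \tag{12}$$

The proof is in Appendix C. The mechanism is the rare-region effect familiar from Lifshitz tails and smeared transitions [16]: a region of diameter of order $\varepsilon^{-1/2}$ with very small fields is bistable. Positivity of $M$ is thus a much weaker property than the percolating order of Theorem 1.

### C. Absence of Order in the Bethe Minimum

A *Bethe ground state* is a configuration whose free energy cannot be lowered by changing finitely many sites. Let $m^{+,\Lambda}$ be the largest minimizer of $F$ in $\Lambda$ with $m=1$ outside, and $m^{-,\Lambda}$ the smallest with $m=-1$ outside. By submodularity, these exist and enclose every minimizer in $\Lambda$ with any boundary values.

**Theorem 3.** *For all $J,\sigma>0$ there are $\gamma,C>0$ such that, for all $H$ and $r\ge0$,*
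$$a(r):=\mathbb E\big[m_0^{+,\Lambda_r}-m_0^{-,\Lambda_r}\big]\le C(r+1)^{-\gamma}. \tag{13}$$
*There is almost surely a unique Bethe ground state $m^{\rm B}$. On growing square tori, the quenched minimal Bethe free energy per site converges to $f_{\rm B}(H)=\mathbb E\,\omega_0(m^{\rm B})$. This function is continuously differentiable, with $f_{\rm B}'(H)=-\mathbb Em_0^{\rm B}$ and $f_{\rm B}'(0)=0$.*

The qualitative statement is the rounding effect of [5,8] for the functional (1). The proof of (13), in Appendix D, adapts the argument of Aizenman and Peled [6] to continuous beliefs.

The other assertions follow from (13). As $r\to\infty$, the configurations $m^{\pm,\Lambda_r}$ converge monotonically to ground states that enclose all others, and (13) makes the two limits equal. A minimizer on a torus is enclosed locally in the same way. Hence its mean free energy and mean magnetization per site converge, the latter uniformly in $H$.

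The function $\mathbb Em_0^{\rm B}$ is a uniform limit of the functions $\mathbb Em_0^{+,\Lambda_r}$, which are continuous in $H$ because the fields are Gaussian. Integrating the finite-volume derivative in $H$ gives the formula for $f'_{\rm B}$. Spin-flip symmetry gives $f'_{\rm B}(0)=0$.

## IV. Application to the Accuracy of LBP

Let $f_{\rm L}=\mathbb E\,\omega_0(m^{\rm L})$ be the quenched free energy per site reported by LBP.

**Theorem 4.** *(i) Let $H=0$ and $\sigma>0$. Then $f_{\rm L}=f_{\rm B}$ if $\tanh J\le1/3$, and $f_{\rm L}>f_{\rm B}$ otherwise.*

*(ii) Fix $\tanh J>1/3$. There are $c,C>0$ such that, for all small $\sigma$ and all $H$ in the nonempty range*
$$\exp(-c\sigma^{-4/3})\le-H\le\exp(-C\sigma^{-1}\ln^2\sigma),$$
*we have $\mathbb P(m_0^{\rm B}<0<m_0^{\rm L})\ge1-\exp(-c\sigma^{-4/3})$.*

*Proof.* (i) A ground state solves (5). Hence $m^{\rm L}=m^{\rm B}$ when $\theta\le1/3$, by Theorem 2.

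If $\theta>1/3$, the two configurations have different means, so with positive probability $m^{\rm L}$ is not a ground state. Minimizing in some fixed box therefore lowers its free energy by a positive expected amount. Doing so in a periodic array of nonadjacent boxes gives a configuration whose mean free energy per site is below $f_{\rm L}$. That value is at least $f_{\rm B}$, because $m^{\rm B}$ minimizes $F$ in every $\Lambda_r$ and the boundary terms are $O(r)$.

(ii) Apply Lemma 3 to the centered fields $h-H$, with $L=\lfloor\exp(c_1\sigma^{-4/3})\rfloor$. Put $\zeta=(m^{\rm B}-p^-)_+\mathbf 1_{\Lambda_L}$. Inequality (3) and the minimality of $m^{\rm B}$ give $F(p^-+\zeta)-F(p^-)\le CL$.

On the event of Lemma 3, the left side is at least $|H|\sum_i\zeta_i$. Each site of $\Lambda_L$ with $m_i^{\rm B}\ge0$ has $\zeta_i\ge m_*/2$. By translation invariance,
$$\mathbb P(m_0^{\rm B}\ge0)\le\frac{C}{L|H|}+e^{-c/\sigma^2}.$$
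Together with (6), this proves the claim. ∎

## V. Conclusion and Remarks

For Ising spins in Gaussian fields on the square lattice, the quenched Bethe free energy defined in [2] has no spontaneous magnetization at any coupling. The jump found there by the replica calculation is therefore not a property of that quantity in the thermodynamic limit. The magnetization of polarized LBP comes from fixed points that do not minimize the Bethe free energy. It appears at $\tanh J=1/3$, more slowly than any power, and for weak disorder it becomes percolating order with hysteresis.

Three questions remain open here. Theorem 1 treats small $\sigma$ at fixed $J$, and does not locate the percolation threshold at a given variance such as $\sigma=1$. The lower bound on the width of the hysteresis is probably far from optimal. We also do not know whether the power law (13) can be improved to the exponential decay known for the exact model [7].

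## Appendix A: Derivation of Equation (7)

In this appendix, $\omega_i$ and $F$ are computed with the fields $\hat h$. We treat $p^+$, the other sign being symmetric. Put
$$X_i=\omega_i(p^-)-\omega_i(p^+)\quad(i\in\Lambda_L),\qquad A=\{i:w_i\in-I\}\subset\Lambda_L.$$
For an ordered pair of neighbors $i,j$, let $p=p^-$ if $i\in A$ and $p=p^+$ otherwise, and define
$$T_{ij}=\tfrac12W(p_i,p_j)+\partial_1W(p_i,p_j)(w_i-p_i).$$

On a plus or minus edge, convexity of $W$ on $I^2$ and $(-I)^2$ gives $W(w_i,w_j)\ge T_{ij}+T_{ji}$. On every edge, $T_{ij}+T_{ji}=\min W+O(\eta)$, because $p^\pm=\pm m_*+O(\eta)$. For small $\eta$, a bad edge therefore satisfies $W(w_i,w_j)\ge T_{ij}+T_{ji}+2c_0$.

For $i\in\Lambda_L$, the equation $G_i(p)=\hat h_i$ gives $\sum_{j\sim i}T_{ij}-\hat h_iw_i=\omega_i(p)$. For $i\notin\Lambda_L$, we have $T_{ij}=\frac12W(p_i^+,p_j^+)$. Summing over the edges that meet $\Lambda_L$,
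$$F(w)-F(p^+)\ge2c_0N(w)+\sum_{i\in A}X_i. \tag{A1}$$
Every edge of $\partial A$ is bad. It suffices to show that
$$\Xi:=\max_{\emptyset\ne A\subset\Lambda_L}\frac{|\sum_{i\in A}X_i|}{|\partial A|}\le c_0$$
with the required probability. We use two known results, in which $\xi$ is a standard Gaussian vector.

1. For $L\ge3$, the expected maximum of $\sum_{i\in A}\xi_i/|\partial A|$ over connected $A\subset\Lambda_L$ is at most $C(\ln L)^{3/4}$ [12,13]. Splitting into components and using symmetry extends this to all nonempty $A$ and to absolute values.
2. Talagrand's comparison inequality [17]: if a centered random vector $X$ has sub-Gaussian norms $\|\langle t,X\rangle\|_{\psi_2}\le K\|t\|_2$ for all $t$, then $\mathbb E\max_{t\in\mathcal T}\langle t,X\rangle\le CK\,\mathbb E\max_{t\in\mathcal T}\langle t,\xi\rangle$ for every finite set $\mathcal T$.

Since $p^-(h)=-p^+(-h)$, the vector $X$ is odd in $h$ and hence centered. By Lemma 2(b), the map $h\mapsto X$ is $C$-Lipschitz from $\ell^2$ to $\ell^2$, uniformly in $L$. Gaussian concentration gives the hypothesis of the second result with $K=C\sigma$. Taking $\mathcal T=\{\pm\mathbf 1_A/|\partial A|\}$, we obtain
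$$\mathbb E\,\Xi\le C\sigma(\ln L)^{3/4}\le c_0/2$$
when $c_1$ is small.

The vectors of $\mathcal T$ have norm at most $1/4$ by the isoperimetric inequality. Thus $\Xi$ is $C$-Lipschitz in $h$, and $\mathbb P(\Xi>c_0)\le e^{-c/\sigma^2}$. Finally, $h=\hat h$ on $\Lambda_L$ except with probability at most $2|\Lambda_L|e^{-\eta^2/2\sigma^2}$. This proves Lemma 3.

## Appendix B: Construction of the Droplet

Let $R=\lceil K/\sigma\rceil$, with $K$ a large constant. Let $m^\circ$ minimize $F$ in $\Lambda_R$ for the deterministic uniform field $\sigma$, with $m^\circ=-1$ outside. Comparison with the constant $m_*$ in $\Lambda_R$ gives
$$\sum_{\{i,j\}\cap\Lambda_R\ne\emptyset}\big[W(m_i^\circ,m_j^\circ)-\min W\big]+\sigma\sum_{i\in\Lambda_R}(m_*-m_i^\circ)\le C_0R, \tag{B1}$$
where $C_0$ does not depend on $K$.

Let $B$ be the set of sites of $\Lambda_R$ touching an edge whose values are neither both in $I'$ nor both in $-I'$. The second sum in (B1), including the factor $\sigma$, is at least $-CKR$. Hence $|B|\le CKR$.

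Some site of $\Lambda_R\setminus B$ has $m_i^\circ\in I'$. Otherwise, for small $\sigma$, the field term in (B1) would be at least $\frac12\sigma m_*|\Lambda_R|\ge2m_*KR$, which exceeds $C_0R$ for large $K$. We now fix $K$.

Let $B'$ consist of the sites of $\Lambda_R$ within graph distance $n=\lceil C_1\ln(1/\sigma)\rceil$ of $B$. These sets are deterministic, and $|B'|\le C\sigma^{-1}\ln^2\sigma$. The droplet event is
$$h_i\ge2\sigma\ \text{ on }B',\qquad |h_i|\le\eta\ \text{ on }\Lambda_R\setminus B'.$$
For small $\sigma$ its probability is at least $\frac12(0.02)^{|B'|}$, which gives (8).

On this event, apply Lemma 2(b) to $m^\circ$ with $V=\Lambda_R\setminus B$. Take $k_i=0$ on $B'\setminus B$ and $k_i=h_i-\sigma$ on $\Lambda_R\setminus B'$, and call the result $\tilde m$. We check that it is a subsolution.

- On $\Lambda_R\setminus B'$, we have $G_i(\tilde m)=h_i$.
- On $B'\setminus B$, we have $G_i(\tilde m)=\sigma\le h_i$.
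- Outside $\Lambda_R$, we have $G_i(\tilde m)=-\infty$.
- On $B$, we have $\tilde m_i=m_i^\circ$. Iterating Lemma 2(a) through $B'\setminus B$ shows that $|\tilde m-m^\circ|\le\lambda^{n-1}$ at the neighbors of $B$. Since $|\operatorname{artanh}m_i^\circ|\le4J+\sigma$, the relevant derivatives of $g$ are bounded. Thus $G_i(\tilde m)\le\sigma+C\lambda^{n-1}\le2\sigma\le h_i$ when $C_1$ is large.

Lemma 1 gives $m^{\rm L}\ge\tilde m$, and $\tilde m_i\in I$ at some site of $\Lambda_R$. This proves Lemma 4.

## Appendix C: Derivation of Equation (12)

Let $\delta=u^+-u^-\in[0,2J]$. By symmetry, $2M$ is the expected difference between the magnetizations of $u^+$ and $u^-$ at any site.

*Upper bound and uniqueness.* Assume $\theta\le1/2$, and let $x^\pm_{i\to j}$ be the arguments of $f$ in (4) at $u^\pm$. Then
$$\delta_{i\to j}=s_{i\to j}\sum_{k\sim i,\ k\ne j}\delta_{k\to i}, \tag{C1}$$
where $s_{i\to j}$ is the average of $f'$ over $[x^-_{i\to j},x^+_{i\to j}]$. We have $f'(x)\le\theta(1-\frac34\tanh^2x)$, and $|x|\ge|x^+_{i\to j}|/2$ on at least a third of this interval. Hence
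$$s_{i\to j}\le\theta\big(1-c\min\{|x^+_{i\to j}|^2,1\}\big).$$

Fix a large integer $r$. If $|h_i|\ge1/r$, the identity $h_i=x^+_{i\to j}-\sum_{k\ne j}f(x^+_{k\to i})$ shows that one of these four cavity fields has modulus at least $1/(4r)$. Thus $i$ touches an *obstacle*, meaning a directed edge with $s\le\theta(1-c_2r^{-2})$ for a suitable constant $c_2$.

Call $v$ *dense* if $|h_i|\ge1/r$ at half or more of the sites of $\Lambda_r(v)$. For large $r$,
$$\mathbb P(v\text{ is not dense})\le2^{|\Lambda_r|}(\sigma r)^{-|\Lambda_r|/2}\le e^{-r^2\ln r}.$$

Iterating (C1) gives
$$\delta_{i\to j}\le2J(1+\varepsilon)^t\,\mathsf E\big[(1-c_2r^{-2})^{V_t}\big]. \tag{C2}$$
Here the fields are fixed, $\mathsf E$ averages over a nonbacktracking random walk run against the direction of the messages, and $V_t$ counts its visits to obstacles in $t$ steps.

Within $r^2$ steps, this walk makes on average at least $c$ visits to each directed edge within distance $2r$ of its start. This follows from the local central limit theorem, because the walk observed at its steps in a fixed direction is an irreducible centered random walk on $\mathbb Z^2$ whose increments and durations have exponential tails.

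From a dense site we therefore have $\mathsf EV_{r^2}\ge cr^2$. Since $V_{r^2}\le r^2$, convexity gives $\mathsf E(1-c_2r^{-2})^{V_{r^2}}\le1-c_3$ for a constant $c_3>0$.

Suppose that $\varepsilon r^2\le c_3/2$. If every site of $\Lambda_{r^5+1}$ is dense, the Markov property and (C2) with $t=r^5$ give $\delta\le2Je^{-c_3r^3/2}$ on the edges at the origin. Hence
$$\mathbb E\,\delta_{i\to j}\le Cr^{10}e^{-r^2\ln r}+Ce^{-c_3r^3/2}.$$
For $\varepsilon\le0$, letting $r\to\infty$ gives $u^+=u^-$ almost surely. For small $\varepsilon>0$, the choice $r=\lfloor(c_3/2\varepsilon)^{1/2}\rfloor$ gives the upper bound in (12).

*Lower bound and positivity.* Let $0<\varepsilon<2$. Put $Q=\{1,\dots,r-1\}^2$ and $\varphi(i)=\sin(\pi i_1/r)\sin(\pi i_2/r)$. The larger root of $\mu^2-4\cos(\pi/r)\mu+3=0$ is $\mu=3-O(r^{-2})$. We can therefore choose $r=\lceil C\varepsilon^{-1/2}\rceil$ so that $\mu\ge5/2$ and $\theta\mu\ge1+\varepsilon/2$.

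For neighbors $i,j\in Q$, set $\psi_{i\to j}=\mu\varphi(i)-\varphi(j)$. Since $\varphi(j)\le2\varphi(i)$ and $\varphi\ge4r^{-2}$ on $Q$, we have $2r^{-2}\le\psi\le3$. Moreover,
$$\sum_{k\in Q,\ k\sim i,\ k\ne j}\psi_{k\to i}\ge\mu\psi_{i\to j}.$$
Indeed, including the neighbors $k\notin Q$ would give equality, and each of their terms equals $-\varphi(i)$.

Put $b=(\varepsilon/216)^{1/2}$ and $\tau=b\varepsilon/(2r^2)$. Using $f'\le1$ and $f(x)\ge\theta(x-x^3/3)$ for $x\ge0$, we obtain
$$f(b\mu\psi-\tau)\ge(1+\varepsilon/2)(1-\varepsilon/8)\,b\psi-\tau\ge b\psi. \tag{C3}$$

We impose two conditions on the fields.

- At each outer neighbor $k$ of $Q$, $f(h_k-3J)\ge J-\tau/4$.
- At each $i\in Q$, $|h_i+Jn_i|\le\tau/2$, where $n_i\le2$ counts its neighbors outside $Q$.

In the iteration from $u^0\equiv J$, the sum of $h_i$ and the messages entering $i$ from outside $Q$ is then always at least $-\tau$. Induction with (C3) gives $u^+\ge b\psi$ inside $Q$. In the iteration from $-J$, that sum is always at most $\tau$, so $u^-\le-b\psi$. The two magnetizations differ by at least $cb/r^2$ in $Q$.

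The conditions have positive probability, so $M>0$. For small $\varepsilon$, their probability is at least $(c\tau)^{r^2}\exp(-Cr\ln^2\tau)$. Since $\tau$ is of order $\varepsilon^{5/2}$, this gives the lower bound in (12).

## Appendix D: Derivation of Equation (13)

Choose a small $\gamma>0$ and a large $\ell_0$, and suppose that $(r+1)^\gamma a(r)>2(\ell_0+1)^\gamma$ for some $r$. Let $\ell$ be the first such value. Since $a\le2$, we have $\ell>\ell_0$, and
$$a(\ell)\ge(\ell+1)^{-\gamma},\qquad a(r)\le\Big(\frac{\ell+1}{r+1}\Big)^\gamma a(\ell)\quad(r\le\ell). \tag{D1}$$
Put $n=\lfloor\ell/4\rfloor$ and $\bar D=|\Lambda_n|a(\ell)$. For the fields $h+t\mathbf 1_{\Lambda_n}$, let $m^\pm(t)$ denote $m^{\pm,\Lambda_{3n}}$, and define
$$D(t)=\sum_{i\in\Lambda_n}\big(m_i^+(t)-m_i^-(t)\big).$$

*Concentration.* Monotonicity in the domain gives $\mathbb ED(0)\ge\bar D$. For distinct $i,j\in\Lambda_n$, the boxes of radius $\lfloor(|i-j|-1)/2\rfloor$ around them are disjoint and lie in $\Lambda_{3n}$. Independence and (D1) give
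$$\mathbb ED(0)^2\le4|\Lambda_n|+a(\ell)^2\sum_{i\ne j}\Big(\frac{2(\ell+1)}{|i-j|}\Big)^{2\gamma}=(1+o(1))\bar D^2,$$
where $o(1)\to0$ as $\gamma\to0$ and $\ell_0\to\infty$, uniformly in $H$. By Chebyshev's inequality,
$$\mathbb P(D(0)\le\bar D/2)=o(1). \tag{D2}$$

*Anticoncentration.* Let $\Phi^\pm(t)$ be the two minimum values of $F$ in $\Lambda_{3n}$. They are concave in $t$, with derivatives $-\sum_{i\in\Lambda_n}m_i^\pm(t)$ almost everywhere. Therefore
$$\int_0^sD(t)\,dt=\Phi^-(s)+\Phi^+(0)-\Phi^+(s)-\Phi^-(0).$$
Exchanging $m^+(s)$ and $m^-(0)$ inside $\Lambda_{2n}$ produces competitors for $\Phi^-(s)$ and $\Phi^+(0)$. The right side is thus at most $2J\sum|m_i^+(s)-m_i^-(0)|$, where the sum runs over the $4(4n+1)$ edges of $\partial\Lambda_{2n}$ and $i$ is the inner endpoint.

For such $i$, both configurations minimize $F$ in $\Lambda_{n-1}(i)$ with the same unshifted fields. For small $\gamma$, it follows that
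$$\int_0^s\mathbb ED(t)\,dt\le40Jn\,a(n-1)\le80Jn\,a(\ell).$$
Taking $s=80J/n$, we find $t\le s$ with $\mathbb ED(t)\le n^2a(\ell)\le\bar D/4$. Hence $\mathbb P(D(t)\le\bar D/2)\ge1/2$. The Cauchy–Schwarz inequality for the Gaussian shift now gives
$$\mathbb P(D(0)\le\bar D/2)\ge\tfrac14e^{-|\Lambda_n|t^2/\sigma^2}\ge\tfrac14e^{-(240J/\sigma)^2}.$$
This contradicts (D2) when $\gamma$ is small and $\ell_0$ is large, both depending only on $J/\sigma$. Equation (13) follows.
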